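\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Ns}{\mathsf{N}}
\newcommand{\Ms}{\mathsf{M}}
\newcommand{\Bs}{\mathsf{B}}
\newcommand{\Ls}{\mathsf{L}}
\newcommand{\Lv}{\mathbf{L}}
\newcommand{\Km}{\mathsf{K}_{\rm mbs}}
\newcommand{\Ks}{\mathsf{K}_{\rm sbs}}
\newcommand{\Rm}{\mathsf{R}_{\rm mbs}}
\newcommand{\Rs}{\mathsf{R}_{\rm sbs}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{On the Cache Size Needed to Meet the Cut-set Bound in Fog-RAN Networks, With and Without Knowledge of the Occupancy Numbers}
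\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching, introduced by Maddah-Ali and Niesen (MAN), lets one transmission serve many caches. In a cache-aided Fog Radio Access Network (Fog-RAN), the best possible outcome is that all Small-cell Base Stations (SBSs) are served at the load that the busiest one would need alone. Wan, Tuninetti, Ji and Caire met this cut-set bound with a placement tailored to the number of users at each SBS (the occupancy numbers). The fraction of the library that their scheme can leave uncached tends to zero as lightly loaded SBSs are added. This paper shows that neither the tailoring nor the vanishing fraction is necessary.

Let $p$ be the uncached fraction of the files not already broadcast to the cache-less users. Let $g$ be the number of busiest SBSs whose shortfalls from the largest occupancy number add up to that number. We give one placement, which uses the number of cache-less users but no occupancy number, that meets the bound on the downlink for every topology with $g\le 1/p$, however many SBSs there are. Under a stronger condition of the same kind it achieves the whole optimal downlink--sidelink region. The delivery aligns interference with automorphisms of a large finite field.

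The converses hold for arbitrary codes and large libraries. Even a topology-aware placement needs $1/p\ge\lfloor g\rfloor/2$, and the factor $2$ cannot be improved. For two occupancy levels within a factor $2$ of each other, we find the topology-aware threshold exactly. It tends to $g$ as lightly loaded SBSs are added, so knowing the topology does not lower the threshold in this limit.
\end{abstract}

\section{Introduction}

A cache-aided network fills its caches before the requests are known and then delivers the requested files over a shared link. Maddah-Ali and Niesen (MAN)~\cite{man} showed that a suitable placement makes each transmission useful to many caches. Ji {\it et al.}~\cite{jcm} obtained a similar gain when the caches transmit to each other.

The Fog Radio Access Network (Fog-RAN) of Wan, Tuninetti, Ji and Caire~\cite{wtjc} contains both kinds of link. A Macro-cell Base Station (MBS) broadcasts on a downlink to cache-less users and to cache-equipped Small-cell Base Stations (SBSs). The SBSs also share a sidelink. Each SBS serves its own users, whose number is its {\it occupancy number}. A central theme of~\cite{wtjc} is what the placement gains from knowing these numbers.

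\subsection{Brief Description of the Problem}

Suppose that the busiest SBS has $\Ls_1$ users. Suppose also that each cache misses a fraction $p$ of the files that are not already broadcast to the cache-less users. The busiest SBS alone then forces an extra load of $\Ls_1p$. When this {\it single-SBS bound} is met, all other SBSs are served at no cost.

The exact optimality result for the topology-aware scheme in~\cite[Theorem~10]{wtjc} is of this type. That scheme packs the SBSs into groups of at most $\Ls_1$ users and gives all members of a group the same cache content. It must therefore know the occupancy numbers. It also needs $p\le\Ls_1/\Ks$, where $\Ks$ is the total number of users at the SBSs, so it needs nearly full caches in a large network. We ask how large $p$ can really be, and whether the placement has to know the occupancy numbers.

\subsection{Related Works}

\paragraph{Systems with Shared Caches}
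Parrinello {\it et al.}~\cite{pue} proved that the MAN placement is the best uncoded placement when the association of users to caches is unknown and there are at least as many files as users. With $\Hs$ caches, at least two of them occupied, it meets the single-SBS bound only if $p\le1/\Hs$. Besides~\cite{wtjc}, knowledge of the occupancy numbers has been used to design coded placements~\cite{izy} and to choose unequal cache sizes~\cite{pbe}.

\paragraph{Systems with Offline Users}
In hotplug coded caching an unknown set of $Q$ users is active. Ma and Tuninetti~\cite{mt} achieved the $Q$-user MAN point with uncached fraction $1/Q$ for any total number of users. Tuninetti~\cite{tun} extended this to every MAN point. In these schemes a transmission serves at most $Q$ caches. Our main scheme uses caches of a similar form, but one transmission serves all of them.

\paragraph{Converse Bounds and Algebraic Tools}
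Yu, Maddah-Ali and Avestimehr~\cite[Theorem~4]{yma} proved tight bounds for large caches and one user per cache. They used groups of demands in which some users repeat a request while others run through the library. Our converses adapt this idea to unequal occupancy numbers. Reed--Solomon evaluation points taken from subfields of distinct prime degrees come from the repair codes of Tamo, Ye and Barg~\cite{tyb}.

\subsection{Contributions}

Measure the shortfall of SBS $h$ by $\delta_h=1-\Ls_h/\Ls_1$, with the SBSs sorted from the busiest down. Let $g$ be the number of SBSs, counted fractionally, at which the shortfalls add up to $1$. All placements in this paper may use the number of cache-less users.

\begin{itemize}
\item {\bf Occupancy-agnostic Caching Scheme.} One placement meets the single-SBS bound on the downlink for all topologies with $g\le1/p$. For example, if $\Ls_2\le\Ls_1/2$, then $p\le1/3$ suffices for any number of SBSs. If the shortfalls of the $1/p-1$ busiest SBSs add up to $2$, the same placement achieves the whole optimal downlink--sidelink region (Theorem~\ref{thm:ach} and Corollary~\ref{cor:exact}).

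\item {\bf Converse for Topology-aware Systems.} For large libraries, no scheme meets the bound unless $1/p\ge\lfloor g\rfloor/2$ (Theorem~\ref{thm:gen}). For two occupancy levels within a factor $2$ of each other, the threshold is found exactly (Theorem~\ref{thm:two}). As lightly loaded SBSs are added, this threshold tends to the one that the agnostic placement achieves on both links (Corollary~\ref{cor:thr}).

\item {\bf Converse for Occupancy-agnostic Systems.} Let $1/p$ be an integer and the library be large. Consider a placement that is optimal whenever $1/p$ SBSs have one user each and the rest are empty, as ours is. It cannot meet the bound on any topology with $g>1/p+1$ (Theorem~\ref{thm:agn}). Among such placements, our condition is thus the best possible to within one SBS.

\item {\bf By-product.} With at least as many files as users, each corner point of the topology-aware scheme of~\cite{wtjc} is matched or improved by a placement that uses only the number of groups, and not the groups themselves (Theorem~\ref{thm:wf}). This follows from the embedding of~\cite{tun} and a scheduling argument.
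\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} gives the model. Section~\ref{sec:conv} states the converse bounds, which are proved in the Appendices. Section~\ref{sec:ach} presents the main scheme, Section~\ref{sec:wf} treats the by-product, and Section~\ref{sec:concl} concludes.

\subsection{Notation Convention}
We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $[x]^+=\max\{x,0\}$. A nonincreasing vector $\lambda$ is padded with zeros. For real $x\ge0$, the sum of its $x$ largest entries is
\[
\lambda_{[x]}:=\lambda_1+\dots+\lambda_{\lfloor x\rfloor}+(x-\lfloor x\rfloor)\lambda_{\lfloor x\rfloor+1}.
\]

\section{System Model}
\label{sec:model}

We use the model of~\cite{wtjc}. The MBS holds $\Ns$ independent files $F_1,\dots,F_\Ns$ of $\Bs$ uniform bits. It serves $\Km<\Ns$ cache-less users and $\Hs$ SBSs. SBS $h$ has $\Ls_h\ge0$ users, and $\Ks=\sum_h\Ls_h$.

{\it Placement Phase.} SBS $h$ stores an arbitrary function $Z_h$ of the files, with entropy at most $\Ms\Bs$. The placement is {\it topology-aware} if it may depend on $\Lv=(\Ls_1,\dots,\Ls_\Hs)$. It is {\it occupancy-agnostic} if it does not; it may still depend on $\Km$. The latter is called topology-partially-agnostic in~\cite{wtjc}.

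{\it Delivery Phase.} Each user requests one file, and $\Lv$ and the requests become known to all. The MBS broadcasts a message $X_0$ of at most $\Rm\Bs$ bits. Each SBS $h$ then broadcasts to the other SBSs a function $X_h$ of $(Z_h,X_0)$. These messages have at most $\Rs\Bs$ bits in total. The cache-less users decode from $X_0$. SBS $h$ decodes its users' files from $(Z_h,X_0,\dots,X_\Hs)$.

{\it Objective.} A pair $(\Rm,\Rs)$ is achievable if the error probability vanishes for all requests as $\Bs\to\infty$. Limits of achievable pairs also count as achievable. For $0\le\Ms<\Ns-\Km$, put
\[
n:=\Ns-\Km,\qquad p:=1-\frac{\Ms}{n},\qquad G:=\frac1p,\qquad R:=\Rm+\Rs-\Km .
\]
We call $R$ the {\it excess load}. After the placement we label the SBSs so that $\Ls_1\ge\dots\ge\Ls_\Hs$, and we assume $1\le\Ls_1\le n$. By~\cite[Theorem~1]{wtjc}, every scheme satisfies
\begin{equation}
\Rm\ge\Km,\qquad \Rs\ge0,\qquad R\ge\Ls_1p .
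\label{eq:cut}
\end{equation}
A scheme {\it meets the single-SBS bound} if $R=\Ls_1p$.

\begin{defn}[Threshold]
$G^\star(\Lv)$ is the infimum of the values $G$ for which, for infinitely many $n$ (with any $\Km$), some topology-aware scheme meets the single-SBS bound.
\end{defn}

\begin{defn}[Shortfall index]
Let $\delta_h:=1-\Ls_h/\Ls_1$, with $\delta_h=1$ for $h>\Hs$. The total shortfall of the $x$ busiest SBSs is $\Delta(x):=x-\Ls_{[x]}/\Ls_1$. The shortfall index is
\[
g(\Lv):=\min\{x\ge0:\Delta(x)\ge1\}.
\]
\end{defn}

The function $\Delta$ is continuous and nondecreasing, and $2\le g\le\Hs+1$. The index $g$ does not depend on any SBS beyond the $\lceil g\rceil$ busiest. For instance, if $\Ls_2=\Ls_1/2$ and $\Ls_3=\Ls_1/3$, then $g=11/4$.

\section{Converse Bounds}
\label{sec:conv}

\subsection{Main Results and Discussion}

The following results allow arbitrary placement and delivery functions, on both links.

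\begin{thm}[Converse for all topologies]
\label{thm:gen}
For every $\Lv$, we have $G^\star(\Lv)\ge\lfloor g(\Lv)\rfloor/2$.
\end{thm}

A {\it two-level topology} has $j\ge1$ hot spots with $A$ users each, and $\kappa\ge2$ light SBSs with $\ell<A$ users each.

\begin{thm}[Exact threshold for two-level topologies]
\label{thm:two}
Let $A/2\le\ell<A$. Put $T=\lfloor\kappa\ell/A\rfloor$, $b=\kappa-T$ and $\varepsilon=(A-\ell)/\ell$. Then
\begin{equation}
G^\star=j+\frac{b+2T+1-\varepsilon\,T(T+1)/b}{b+1}.
\label{eq:two}
\end{equation}
In particular, as $\kappa\to\infty$,
\[
G^\star\to g_\infty:=j+\frac{A}{A-\ell}.
\]
\end{thm}

For these topologies $g=g_\infty$ as soon as $\kappa\ge A/(A-\ell)$. The next bound applies when one placement must serve several topologies.

\begin{thm}[Converse for occupancy-agnostic placements]
\label{thm:agn}
Fix an integer $G\ge2$, a topology $\Lv$ with $\Hs>G$, and a number $R$. Suppose that for infinitely many $n$ a single placement achieves both
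\begin{enumerate}
\item excess load $p$ on every topology in which $G$ SBSs have one user each and the other SBSs have none, and
\item excess load $R$ on $\Lv$.
\end{enumerate}
Then $R\ge p\,\Ls_{[G+1]}/G$. In particular, $R=\Ls_1p$ is possible only if $g(\Lv)\le G+1$.
\end{thm}

\paragraph*{Interpretation}
If the total load barely exceeds what SBS $h$ needs, then almost all of the transmission is determined by its cache and its own files. So while SBS $h$ repeats one request, the signals that carry the library to other SBSs tell it little. Its missing part must then be nearly independent of theirs, and only $G$ independent missing parts fit in the library. The shortfall $\delta_h$ measures how much SBS $h$ may learn.

\paragraph*{On the Factor $2$}
Take $j=1$, $A=\kappa$ and $\ell=\kappa-1$. Then $g=\kappa+1$, while~\eqref{eq:two} gives $G^\star=1+\kappa/2$. So Theorem~\ref{thm:gen} is tight to within an additive $1/2$ on these topologies.

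\section{Occupancy-agnostic Systems: Achievable Scheme with Field Automorphisms}
\label{sec:ach}

\subsection{Main Results and Discussion}

\begin{thm}[Achievable loads]
\label{thm:ach}
For each rational $p\in(0,1)$ there is one occupancy-agnostic placement that achieves the following for every $\Lv$.
\begin{enumerate}
\item Without the sidelink,
\begin{equation}
(\Rm,\Rs)=\Big(\Km+p\max\Big\{\Ls_1,\frac{\Ls_{[G]}}{G-1}\Big\},\ 0\Big).
\label{eq:down}
\end{equation}
\item Let $G>2$, and let $f$ be any probability vector on $[\Hs]$ with all $f_h<1$. Let $\lambda$ list the numbers $\Ls_h/(1-f_h)$ in nonincreasing order. Then
\begin{equation}
(\Rm,\Rs)=\Big(\Km,\ p\max\Big\{\lambda_1,\frac{\lambda_{[G-1]}}{G-2}\Big\}\Big).
\label{eq:side}
\end{equation}
\end{enumerate}
\end{thm}

The load in~\eqref{eq:down} depends only on the $\lceil G\rceil$ busiest SBSs.

\begin{cor}[Exact optimality]
\label{cor:exact}
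The placement of Theorem~\ref{thm:ach} has the following properties.
\begin{enumerate}
\item If $G\ge g(\Lv)$, it meets the single-SBS bound with $\Rs=0$.
\item If $\Delta(\min\{\Hs,G-1\})\ge2$, it achieves every pair satisfying~\eqref{eq:cut}. Then~\eqref{eq:cut} is the optimal region, also for topology-aware systems.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
The condition $G\ge g$ says $\Ls_{[G]}\le(G-1)\Ls_1$, which gives the first claim.

For the second claim, take $f_h=\delta_h/\Delta(\Hs)\le\delta_h/2$. Since $1-\delta\le(1-\delta/2)^2$, we have $\Ls_h/(1-f_h)\le\Ls_1(1-\delta_h/2)$. The right side is nonincreasing in $h$, so it also bounds $\lambda_h$. Hence $\lambda_1\le\Ls_1$ and
\[
\lambda_{[G-1]}\le\Ls_1\big(G-1-\Delta(G-1)/2\big)\le(G-2)\Ls_1 .
\]
Thus~\eqref{eq:down} and~\eqref{eq:side} are the two corner points of~\eqref{eq:cut}, and time sharing gives the rest.
\end{IEEEproof}

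\begin{cor}[The threshold]
\label{cor:thr}
For every topology,
\[
\lfloor g\rfloor/2\le G^\star\le g .
\]
For two-level topologies with fixed $j$ and $A/2\le\ell<A$, the following also hold.
\begin{enumerate}
\item If $G>g_\infty$ is rational, then for all large $\kappa$ and all $n\ge A$ the occupancy-agnostic placement achieves the whole region~\eqref{eq:cut}.
\item If $G<g_\infty$, then for each large $\kappa$ and all sufficiently large $n$ no topology-aware scheme meets the single-SBS bound.
\end{enumerate}
\end{cor}

Everything here follows from Theorems~\ref{thm:gen} and~\ref{thm:two} and Corollary~\ref{cor:exact}, except the sidelink corner point in item~1. That point is obtained in Section~\ref{sub:side}.

\begin{rem}[Comparison with grouping]
\label{rem:group}
Let $\Hs\ge2$, all $\Ls_h\ge1$ and $n\ge\Ks$. Consider a corner point of~\cite[Theorem~9]{wtjc} with $Q$ groups of $q_1\ge\dots\ge q_Q$ users and $\Ms=tn/Q$. Its excess load is at least $\sum_r q_r\binom{Q-r}{t}/\binom Qt$. For $p>0$, this equals $\Ls_1p$ only if $t=Q-1$ and $q_1=\Ls_1$, which forces $Q\ge\Ks/\Ls_1$. The remaining corner point of that theorem has excess load $\Ks>\Ls_1p$. The bound is linear in $\Ms$, so memory sharing meets it only if every component does. Hence that scheme needs $G\ge\Ks/\Ls_1$. This ratio grows without limit when light SBSs are added, while $g$ stays fixed.
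\end{rem}

\subsection{Inter-file Coded Cache Placement}
\label{sub:place}

\paragraph*{The Field}
Write $p=u/m$ with integers $1\le u<m$. Choose distinct primes $\pi_{h,i}>\max\{m,\Ns\}$ for $h\in[\Hs]$ and $i\in[u]$. Let $\FF$ be the extension of $\FF_2$ whose degree is their product. Pick $\gamma_{h,i}\notin\FF_2$ in the subfield of degree $\pi_{h,i}$.

By the Chinese remainder theorem there is an integer $e$ that is $1$ modulo $\pi_{h,i}$ and $0$ modulo the other primes. Let $\varphi_{h,i}$ be the automorphism $z\mapsto z^{2^e}$ of $\FF$. We use two facts.
\begin{itemize}
\item[(P1)] $\varphi_{h,i}$ squares $\gamma_{h,i}$ and fixes every other $\gamma_{h',i'}$.
\item[(P2)] The elements $\gamma_{h,i}^{2^s}$, for $h\in[\Hs]$, $i\in[u]$ and $s\in[0:m]$, are all distinct.
\end{itemize}
Fact (P2) holds because $\gamma_{h,i}$ has $\pi_{h,i}>m$ conjugates, and two of the subfields meet only in $\FF_2$. Automorphisms act on vectors entry by entry.

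Let $\nu(z)=(1,z,\dots,z^{m-1})$. Any $m$ of these vectors at distinct points are linearly independent. Define
\[
U_h:=\mathrm{span}_{\FF}\{\nu(\gamma_{h,i}):i\in[u]\},\qquad U_\Jc:=\sum_{h\in\Jc}U_h .
\]

\paragraph*{Placement Phase}
Cut each file into blocks in $\FF^m$. Let $C_h:\FF^m\to\FF^{m-u}$ be a linear map with kernel $U_h$. Fix distinct $\alpha_1,\dots,\alpha_\Ns\in\FF$. If $W_1,\dots,W_\Ns$ are the blocks of the files in one position, SBS $h$ stores
\[
\sum_{d\in[\Ns]}\alpha_d^{\,r}\,C_hW_d,\qquad r\in[0:n-1].
\]
The cache size is $n(m-u)/m=\Ms$. This coding across files is the device of~\cite[Section~IV-B]{wtjc}.

\paragraph*{First Delivery Step}
The MBS broadcasts $\Km$ distinct files, including all files requested by the cache-less users. Each SBS subtracts them from its cache and inverts an $n\times n$ Vandermonde matrix. SBS $h$ now knows every block of every file modulo $U_h$.

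For a block $W$, SBS $h$ can therefore compute a fixed representative $\widehat W$ with
\begin{equation}
W=\widehat W+\sum_{i\in[u]}e_i\,\nu(\gamma_{h,i}).
\label{eq:miss}
\end{equation}
We call $e_1,\dots,e_u$ its {\it missing symbols} of $W$. It needs $\Ls_hp$ files' worth of missing symbols. Repeated requests are treated as separate.

\subsection{Second Delivery Step: One Round}

The plain sum of the requested blocks is of no use. At SBS $h$, both the interference and the desired part lie in $U_h$. An automorphism moves the desired part out of $U_h$ and leaves the interference in place.

\begin{example}
\rm
Let $p=1/3$ and $\Lv=(2,1,\dots,1)$, with $\Hs$ arbitrary. Here $m=3$ and $u=1$, so we drop the index $i$. SBS $1$ wants blocks $W_1$ and $W_1'$, and SBS $h\ge2$ wants $W_h$. The MBS sends the two symbols
\[
\varphi_1(W_1)+\varphi_1^2(W_1')+\sum_{h\ge2}\varphi_h(W_h)\pmod{U_1}.
\]
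SBS $1$ knows each term of the last sum modulo $U_1$. It is left with unknown multiples of $\nu(\gamma_1^2)$ and $\nu(\gamma_1^4)$, which are independent modulo $\nu(\gamma_1)$. SBS $h\ge2$ reduces further modulo $U_h$. It is left with one unknown multiple of $\nu(\gamma_h^2)$, which is nonzero modulo $\nu(\gamma_1)$ and $\nu(\gamma_h)$. All SBSs decode, and the excess load is $2/3=\Ls_1p$.
\hfill$\square$
\end{example}

\begin{lem}[One round]
\label{lem:round}
Let $\Jc\subseteq[\Hs]$ with $|\Jc|\le G$. With $m-u|\Jc|$ transmitted symbols, the MBS can give every SBS $h$ at once any $[m-u|\Jc\cup\{h\}|]^+$ of its missing symbols. An SBS $k$ that asks for nothing in the round can compute the transmitted vector modulo $U_{\Jc\cup\{k\}}$.
\end{lem}

\begin{IEEEproof}
Let SBS $h$ ask for $b_h\le[m-u|\Jc\cup\{h\}|]^+$ symbols. For $s\in[b_h]$, let the $s$-th one be the missing symbol $e_{h,s}$ of index $i(h,s)$ of a block $W_{h,s}$. Put $\sigma_{h,s}=\varphi_{h,i(h,s)}^{\,s}$. The MBS sends
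\[
Y=\sum_{h\in[\Hs]}\sum_{s\in[b_h]}\sigma_{h,s}(W_{h,s})\pmod{U_\Jc}.
\]
This takes $m-u|\Jc|$ symbols, since $U_\Jc$ has dimension $u|\Jc|$.

Fix an SBS $k$. For $h\ne k$, the map $\sigma_{h,s}$ is additive, and by (P1) it maps $U_k$ into $U_k$. So SBS $k$ knows $\sigma_{h,s}(W_{h,s})$ modulo $U_k$. This proves the last claim.

For its own terms, \eqref{eq:miss} and (P1) give
\[
\sigma_{k,s}(W_{k,s})\equiv\sigma_{k,s}(\widehat W_{k,s})+\sigma_{k,s}(e_{k,s})\,\nu\big(\gamma_{k,i(k,s)}^{2^s}\big)\pmod{U_k}.
\]
After subtracting what it knows, SBS $k$ has
\[
\sum_{s\in[b_k]}\sigma_{k,s}(e_{k,s})\,\nu\big(\gamma_{k,i(k,s)}^{2^s}\big)\pmod{U_{\Jc\cup\{k\}}}.
\]
Suppose $b_k>0$. The $b_k$ points in this sum and the $u|\Jc\cup\{k\}|$ points that define the modulus are distinct by (P2), and there are at most $m$ of them. Their vectors are therefore independent. SBS $k$ solves for each $\sigma_{k,s}(e_{k,s})$ and inverts the automorphism.
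\end{IEEEproof}

In units of $u$ symbols, a round costs $G-|\Jc|$ and delivers at least $G-|\Jc\cup\{h\}|$ to SBS $h$.

\subsection{Proof of~\eqref{eq:down}: No Sidelink Communication Takes Place}

We use systematic sampling~\cite{madow}. Given $x_1,\dots,x_\Hs\in[0,1]$, lay intervals of these lengths end to end. Select those that meet $\omega+\mathbb Z$, where $\omega$ is uniform on $[0,1)$. Then $h$ is selected with probability $x_h$, and the number selected is $\lfloor\sum_hx_h\rfloor$ or $\lceil\sum_hx_h\rceil$.

\begin{lem}[Schedule]
\label{lem:sched}
Let $\Gamma>1$, and let $\lambda\ne0$ be nonnegative and nonincreasing. Put $\rho=\max\{\lambda_1,\lambda_{[\Gamma]}/(\Gamma-1)\}$. There are $\theta>0$ and a random set $\Jc\subseteq\{h:\lambda_h>0\}$ with $|\Jc|<\Gamma$ such that
\[
\theta\,\EE\big[\Gamma-|\Jc|\big]=\rho,\qquad
\theta\,\EE\big[\Gamma-|\Jc\cup\{h\}|\big]\ge\lambda_h\quad\text{for all }h.
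\]
\end{lem}

\begin{IEEEproof}
Let $\eta=\lambda_{\lceil\Gamma\rceil}$. Then $\lambda_{[\Gamma]}=\Gamma\eta+\sum_h[\lambda_h-\eta]^+$, and so $\rho>\eta$. Put $x_h=[\lambda_h-\eta]^+/(\rho-\eta)\in[0,1]$. Then
\[
\sum_hx_h\le\frac{(\Gamma-1)\rho-\Gamma\eta}{\rho-\eta}=\Gamma-\frac{\rho}{\rho-\eta}\le\Gamma-1 .
\]
Systematic sampling gives a set with $|\Jc|\le\lceil\Gamma-1\rceil<\Gamma$. Take $\theta=\rho/(\Gamma-\sum_hx_h)$, which is at most $\rho-\eta$. The first identity is immediate, and
\[
\theta\,\EE\big[\Gamma-|\Jc\cup\{h\}|\big]=\rho-\theta(1-x_h)\ge\rho-(\rho-\eta)(1-x_h)=\eta+[\lambda_h-\eta]^+\ge\lambda_h .
\]
\end{IEEEproof}

Apply Lemma~\ref{lem:sched} with $\Gamma=G$ and $\lambda=\Lv$. Let each file have $\beta$ blocks. For each set $\Jc$, run $\beta\theta\Pr[\Jc]$ rounds with that set. SBS $h$ can then obtain all of its $u\beta\Ls_h$ missing symbols. The MBS sends $u\beta\rho$ symbols, which is a load of $p\rho$. Rounding the numbers of rounds up costs nothing as $\Bs\to\infty$. This proves~\eqref{eq:down}.

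\subsection{Proof of~\eqref{eq:side} and Corollary~\ref{cor:thr}: Sidelink Communication Takes Place}
\label{sub:side}

\paragraph*{One Sender}
By Lemma~\ref{lem:round}, an SBS $k\in\Jc$ that asks for nothing can send the round itself. Write $\Jc=\Jc'\cup\{k\}$ with $k\notin\Jc'$. The round costs $(G-1)-|\Jc'|$ and delivers at least $(G-1)-|\Jc'\cup\{h\}|$ to each $h\ne k$. So Lemma~\ref{lem:sched} applies to the other SBSs with $\Gamma=G-1$.

Let SBS $k$ serve $f_k\Ls_h/(1-f_h)$ of the requests of each SBS $h\ne k$. Its load is at most $f_k\,p\max\{\lambda_1,\lambda_{[G-1]}/(G-2)\}$. Summed over the senders, SBS $h$ has $\sum_{k\ne h}f_k\Ls_h/(1-f_h)=\Ls_h$ requests served. This proves~\eqref{eq:side}.

\paragraph*{Two Senders}
In a two-level topology, let $\Jc$ be the set of hot spots, and let $G\ge j+2$. Take two light SBSs $k$ and $k'$ that ask for nothing. At most $m$ points are involved, so $U_{\Jc\cup\{k\}}\cap U_{\Jc\cup\{k'\}}=U_\Jc$. Hence the linear forms that vanish on $U_\Jc$ have a basis in which each form vanishes on $U_k$ or on $U_{k'}$. By Lemma~\ref{lem:round}, the two SBSs can together send the round at its downlink cost $G-j$.

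Use all pairs of light SBSs equally often. Per round, each hot spot receives $G-j$, and each light SBS receives $(1-2/\kappa)(G-j-1)$ on average. The point $(\Km,Ap)$ is therefore achieved if
\[
\Big(1-\frac2\kappa\Big)\Big(1-\frac1{G-j}\Big)\ge\frac{\ell}{A}.
\]
If $G>g_\infty$, this holds for all large $\kappa$. Also $g_\infty\ge j+2$, because $\ell\ge A/2$. This completes the proof of Corollary~\ref{cor:thr}.

\subsection{Numerical Evaluations}

Table~\ref{tab} considers $\Lv=(2,1,\dots,1)$ with $\kappa$ light SBSs, $\Km=0$ and a large library. For $\kappa=2$, these are the occupancy numbers of~\cite[Example~2]{wtjc}. Formula~\eqref{eq:two} then gives $G^\star=2$, which that example achieves. For large $\kappa$ the earlier schemes need almost the whole library in each cache, while the proposed placement needs two thirds of it.

\begin{table}[h]
\centering
\caption{Smallest $\Ms/n$ at which the single-SBS bound is met, for $\Lv=(2,1,\dots,1)$.}
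\label{tab}
\begin{tabular}{lcccc}
\toprule
 & $\kappa=4$ & $\kappa=10$ & $\kappa=100$ & $\kappa\to\infty$\\
\midrule
Best uncoded agnostic placement~\cite{pue} & $0.800$ & $0.909$ & $0.990$ & $1$\\
Topology-aware scheme of~\cite{wtjc} & $0.667$ & $0.833$ & $0.980$ & $1$\\
Agnostic scheme of Theorem~\ref{thm:ach} & $0.667$ & $0.667$ & $0.667$ & $2/3$\\
Optimum over all schemes (Theorem~\ref{thm:two}) & $0.571$ & $0.625$ & $0.662$ & $2/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Occupancy-agnostic Systems: The Grouping Gain at Other Memory Sizes}
\label{sec:wf}

\subsection{Main Results and Discussion}

Fix integers $1\le t\le Q\le\Hs$. Let $r\in[0:Q-1]$ be the smallest integer for which $\Ls_{r+1}\le\mu$, where $\mu:=(\Ks-\Ls_{[r]})/(Q-r)$. The {\it levelled profile} is the vector $\lambda=(\Ls_1,\dots,\Ls_r,\mu,\dots,\mu)$ of length $Q$. It is nonincreasing by the minimality of $r$. With sums over the sets $\Sc\subseteq[Q]$ of size $t+1$, define
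\[
D(\lambda)=\frac1{\binom Qt}\sum_{\Sc}\max_{i\in\Sc}\lambda_i,\qquad
S(\lambda)=\frac1{\binom Qt}\sum_{\Sc}\max\Big\{\max_{i\in\Sc}\lambda_i,\ \frac1t\sum_{i\in\Sc}\lambda_i\Big\}.
\]

\begin{thm}[Grouping without groups]
\label{thm:wf}
For each $(Q,t)$ there is an occupancy-agnostic placement with $\Ms=tn/Q$ that achieves $(\Km+D(\lambda),0)$ and $(\Km,S(\lambda))$ for every $\Lv$. If $n\ge\Ks$, these loads are at most those of~\cite[Theorem~9]{wtjc} for the same $t$ and any partition into $Q$ groups.
\end{thm}

The best pair $(Q,t)$ still depends on the sorted occupancy numbers, but not on which SBS has which number. The improvement can be strict. For $\Lv=(3,2,2,2)$ and $(Q,t)=(3,2)$, the single-SBS bound is met at $p=1/3$. No partition into three groups has at most three users per group, so the scheme of~\cite{wtjc} needs $p\le1/4$.

\subsection{Proof of Theorem~\ref{thm:wf}}

\paragraph*{Placement Phase}
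We need caches of which any $Q$ form a MAN placement. Such caches were constructed in~\cite{tun}. We give a form based on exterior powers, a tool familiar from regenerating codes~\cite{dlw}.

Take $v_1,\dots,v_\Hs\in\FF^Q$ such that any $Q$ of them form a basis. Blocks are elements $W\in\bigwedge^{Q-t}\FF^Q$. SBS $h$ uses the map $C_hW=v_h\wedge W$, coded across files as in Section~\ref{sub:place}. Given any $Q$ SBSs, expand $W$ in the wedge products of their vectors. Then $C_hW$ reveals exactly the coefficients of the products that omit $v_h$. Label each coefficient by the $t$ vectors that its product omits. This is the MAN placement for these $Q$ SBSs, and $\Ms=tn/Q$.

For $t=Q-1$ and $v_h=\nu(\gamma_{h,1})$, this is the placement of Section~\ref{sub:place} with $(u,m)=(1,Q)$. Since $D(1,\dots,1)=1/Q$, that placement satisfies hypothesis~1 of Theorem~\ref{thm:agn}.

\paragraph*{Delivery Phase}
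First consider $Q$ SBSs with request amounts $\lambda_1,\dots,\lambda_Q$. In each $\Sc$, member $i$ needs $\lambda_i$ subfiles that all other members know. The MBS can serve $\Sc$ with $\max_{i\in\Sc}\lambda_i$ sums, which gives $D(\lambda)$.

For the sidelink, let $\rho$ be the term of $\Sc$ in $S(\lambda)$. Since $\sum_{i\in\Sc}(\rho-\lambda_i)\ge\rho$, there are $\rho_i\in[0,\rho-\lambda_i]$ that add up to $\rho$. Member $i$ sends $\rho_i$ sums, each with one new symbol for every other member. Member $i$ then receives $\rho-\rho_i\ge\lambda_i$. This gives $S(\lambda)$.

Now time-share among sets of $Q$ SBSs. Always include SBSs $1,\dots,r$. Choose the other $Q-r$ by systematic sampling with probabilities $\Ls_h/\mu$, or arbitrarily if $\mu=0$. A set of probability $w$ is served the amounts $w\lambda$. In total, each SBS $h$ has $\Ls_h$ requests served, and the load is $D(\lambda)$ or $S(\lambda)$.

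\paragraph*{Comparison}
Let $q_1\ge\dots\ge q_Q$ be the group sizes of a partition. For $s\le r$ we have $q_{[s]}\ge\Ls_{[s]}=\lambda_{[s]}$. On $[r:Q]$, the function $q_{[s]}$ is concave, $\lambda_{[s]}$ is linear, and both end at $\Ks$. So $q$ majorizes $\lambda$. Since $D$ and $S$ are symmetric and convex, $D(\lambda)\le D(q)$ and $S(\lambda)\le S(q)$.

For $n\ge\Ks$, the excess downlink load in~\cite[Theorem~9]{wtjc} is $D(q)$. Its sidelink term for a set with sorted sizes $y_1\ge\dots\ge y_{t+1}$ is $y_1+[y_{t+1}+y_t-y_1]^+/t$. This is at least $\max\{y_1,\sum_iy_i/t\}$, so its sidelink load is at least $S(q)$. The remaining corner point of that theorem has $\Ms=n/\Hs$ and $\Rs=\Ks$. It is matched by $(Q,t)=(\Hs,1)$, for which $S(\Lv)=\Ks(\Hs-1)/\Hs$. \hfill$\blacksquare$

\section{Conclusions}
\label{sec:concl}

For large libraries, the largest uncached fraction at which the single-SBS bound can be met lies between $1/g$ and $2/\lfloor g\rfloor$. The value $1/g$ is achieved by a placement that ignores the occupancy numbers. It is the exact limit for hot spots among many SBSs whose common occupancy number is smaller, but at least half as large.

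We have not determined the exact threshold for general topologies, or for two levels with $\ell<A/2$. The converses do not cover small libraries. The field in Section~\ref{sub:place} has degree at least exponential in $\Hs$, and we do not know whether a small field suffices.

\appendices

\section{Preliminaries for the Converse Bounds}

Let the cache-less users request the last $\Km$ files. All entropies below are conditioned on those files and divided by $\Bs$. A {\it signal} is the tuple $X=(X_0,\dots,X_\Hs)$ for one choice of the SBS users' requests in $[n]$. Write $F=(F_1,\dots,F_n)$ and $F_\Dc=(F_d:d\in\Dc)$.

For fixed $n$ only finitely many entropies occur. We pass to a subsequence along which all of them converge, so that the terms from Fano's inequality vanish. Caches and signals are functions of $F$. Since $X_0$ determines the last $\Km$ files,
\[
H(X)\le R,\qquad H(F)=n,\qquad H(F|Z_h)\ge n-\Ms=np .
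\]

For $\Ls_h\ge1$, let $\Dc_h$ maximize $H(F_\Dc|Z_h)$ over the sets $\Dc\subseteq[n]$ of size $\Ls_h$. Put $a_h=H(F_{\Dc_h}|Z_h)/\Ls_h$. For $\Ls_h=0$, put $\Dc_h=\emptyset$ and $a_h=p$.

We say that SBS $h$ {\it rests} in a signal if its users request $\Dc_h$. A {\it sweep} of SBS $h$ is a list of $\lceil n/\Ls_h\rceil$ signals over which its users request all $n$ files, while all other SBSs rest. Terms $O(1)$ do not grow with $n$.

\begin{lem}
\label{lem:rest}
We have $p\le a_h\le1$. If $\Ls_h\ge1$, then for every $\Dc\subseteq[n]$,
\begin{equation}
H(F_\Dc|Z_h)\le a_h(|\Dc|+\Ls_h).
\label{eq:cover}
\end{equation}
If SBS $h$ rests in each of the $\tau$ signals of a list $\Xc$, then
\begin{equation}
H(\Xc|Z_h)\le\Ls_h+\tau(R-\Ls_ha_h).
\label{eq:leak}
\end{equation}
\end{lem}

\begin{IEEEproof}
By Han's inequality~\cite[Theorem~17.6.1]{ct}, the average of $H(F_\Dc|Z_h)$ over the sets of size $\Ls_h$ is at least $(\Ls_h/n)H(F|Z_h)$. Hence $a_h\ge p$. Covering $\Dc$ with $\lceil|\Dc|/\Ls_h\rceil$ sets of size $\Ls_h$ gives~\eqref{eq:cover}.

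If SBS $h$ rests in $X$, then it decodes $F_{\Dc_h}$, and so
\[
H(X|Z_h,F_{\Dc_h})=H(X|Z_h)-H(F_{\Dc_h}|Z_h)\le R-\Ls_ha_h .
\]
Adding these bounds over $\Xc$ and adding $H(F_{\Dc_h}|Z_h)\le\Ls_h$ gives~\eqref{eq:leak}.
\end{IEEEproof}

If $\Yc$ is a sweep of SBS $h$, then $(Z_h,\Yc)$ determines $F$. Hence, for any random variable $V$,
\begin{equation}
H(\Yc|V)\ge H(F|Z_h,V)\ge np-H(V|Z_h).
\label{eq:sweep}
\end{equation}

\section{Proof of Theorem~\ref{thm:gen}}

Suppose $R=\Ls_1p$ for infinitely many $n$. Take any $r$ with $\Ls_r\ge1$, and let $\Yc_k$ be a sweep of SBS $k\in[r]$. By the chain rule, \eqref{eq:sweep} and~\eqref{eq:leak},
\[
n\ge\sum_{k\in[r]}H(\Yc_k|\Yc_{k+1},\dots,\Yc_r)
\ge\sum_{k\in[r]}\Big(np-\Ls_k-(\Ls_1-\Ls_k)p\sum_{i=k+1}^r\Big\lceil\frac n{\Ls_i}\Big\rceil\Big).
\]
Divide by $np$ and let $n\to\infty$. This gives
\begin{equation}
G\ge r-\sum_{i\in[r]}\frac{\Delta(i-1)}{1-\delta_i}.
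\label{eq:gen}
\end{equation}

Now let $r=\lfloor g\rfloor\ge2$, so that $\Delta(r)\le1$. If $\Ls_r=0$, then $\delta_r=1$, and so $\delta_1=\dots=\delta_{r-1}=0$. In that case~\eqref{eq:gen} with $r-1$ in place of $r$ gives $G\ge r-1\ge r/2$.

Otherwise, since $\delta_h$ is nondecreasing in $h$,
\[
\Delta(i-1)\le(i-1)\delta_i,\qquad \Delta(i-1)\le1-(r-i+1)\delta_i .
\]
Average these two bounds with weights $(r-i)/(r-1)$ and $(i-1)/(r-1)$. This gives $\Delta(i-1)\le(1-\delta_i)(i-1)/(r-1)$. The sum in~\eqref{eq:gen} is therefore at most $r/2$, and $G\ge r/2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:two}}

Since $A/2\le\ell<A$ and $\kappa\ge2$, we have $b\ge1$ and $T\ge\lfloor\kappa/2\rfloor\ge\max\{1,b-1\}$.

\paragraph{Converse}
Suppose $R=Ap$ for infinitely many $n$. The staircase of requests below is modelled on~\cite{yma}.

{\it Step 1: the signals.} Split $[n]$ into $b$ segments whose sizes differ by at most one. Let $\Phi_x$ be the files in the first $x$ segments, which number $xn/b+O(1)$. Label the $\kappa=b+T$ light SBSs by $c\in[1-b:T]$, in such a way that $a_c$ is nondecreasing in $c$. Put $a=a_0\ge p$.

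For $s\in[T+b]$, form a list $\Xc_s$ of $\alpha=\lceil n/(b\ell)\rceil$ signals as follows. If $s-c\in[b]$, light SBS $c$ requests all of segment $s-c$ in the course of $\Xc_s$. Otherwise it rests. The hot spots rest throughout. Let $\Xc$ be the union of these lists, and define
\[
\rho(s,x)=H(\Xc_s|\Xc_{<s},\Phi_x),\qquad x\in[0:b-1].
\]

{\it Step 2: the light SBSs.} Fix $c$ and let $x_0=[-c]^+$. For $x\in[x_0:b]$, put $E_{c,x}=H(F|Z_c,\Xc_{\le c+x},\Phi_x)$. SBS $c$ decodes segment $x+1$ from $\Xc_{c+x+1}$, so $E_{c,x}\le\rho(c+x+1,x)+E_{c,x+1}$. Since $E_{c,b}=0$,
\begin{equation}
\sum_{x=x_0}^{b-1}\rho(c+x+1,x)\ge E_{c,x_0}.
\label{eq:diag}
\end{equation}
If $c\ge0$, then SBS $c$ rests in $\Xc_{\le c}$ and $a_c\ge a$. By~\eqref{eq:leak},
\[
E_{c,0}\ge np-\frac{cn}{b}\Big(\frac{Ap}{\ell}-a\Big)-O(1).
\]
If $c<0$, then $\Xc_{\le c+x_0}$ is empty and $a_c\le a$. By~\eqref{eq:cover},
\[
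E_{c,x_0}\ge np-\frac{a\,|c|\,n}{b}-O(1).
\]
No pair $(s,x)$ occurs in~\eqref{eq:diag} for two values of $c$. Summing over $c$ therefore gives
\begin{equation}
\frac1n\sum_{s,x}\rho(s,x)\ge(b+T)p-\frac{a(b-1)}2-\Big(\frac{Ap}{\ell}-a\Big)\frac{T(T+1)}{2b}-o(1).
\label{eq:low}
\end{equation}
The coefficient of $a$ on the right is $[T(T+1)-b(b-1)]/(2b)$. It is nonnegative because $T\ge b-1$. So we may replace $a$ by $p$.

{\it Step 3: the hot spots.} For a hot spot $k$ we have $Ap\le Aa_k\le R=Ap$. Hence $a_k=p$, and the right side of~\eqref{eq:leak} equals $A$ for any number of signals. Let $\Yc_k$ be a sweep of hot spot $k\in[j]$. That SBS rests in $\Xc$ and in $\Yc_{<k}$. By~\eqref{eq:sweep}, \eqref{eq:leak} and~\eqref{eq:cover},
\[
H(F|\Xc,\Phi_x)\ge\sum_{k\in[j]}H(\Yc_k|\Yc_{<k},\Xc,\Phi_x)\ge jpn\Big(1-\frac xb\Big)-O(1).
\]
It follows that
\[
\sum_s\rho(s,x)=H(F|\Phi_x)-H(F|\Xc,\Phi_x)\le(1-jp)\,n\Big(1-\frac xb\Big)+O(1).
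\]
Summing over $x\in[0:b-1]$ gives
\begin{equation}
\frac1n\sum_{s,x}\rho(s,x)\le(1-jp)\frac{b+1}2+o(1).
\label{eq:up}
\end{equation}

{\it Step 4: conclusion.} Compare~\eqref{eq:low}, taken at $a=p$, with~\eqref{eq:up}. Let $n\to\infty$ and multiply by $2G$. We obtain
\[
(G-j)(b+1)\ge b+2T+1-\varepsilon\,T(T+1)/b ,
\]
which is the lower bound in~\eqref{eq:two}.

\paragraph{Achievability}
By the choice of $T$, there is $y\in[0,1]$ with
\[
\frac A\ell=y\,\frac{\kappa}{T+1}+(1-y)\frac{\kappa}{T}.
\]
Let $G=j+y\kappa/b+(1-y)\kappa/(b+1)$. Split each file into $j+2$ parts.
\begin{itemize}
\item Part $k\in[j]$ has size $p$. It is stored by every SBS except hot spot $k$.
\item The last two parts have sizes $py\kappa/b$ and $p(1-y)\kappa/(b+1)$. The hot spots store them entirely. The light SBSs store them by the $\kappa$-user MAN placement, with parameters $T$ and $T-1$ respectively.
\end{itemize}
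The sizes add up to $1$, and each SBS misses a fraction $p$ of each file. Code the caches across files, and carry out the first delivery step, as in Section~\ref{sub:place}.

Hot spot $k$ needs a string of length $Ap$, which all other SBSs know. The light SBSs are served by $\ell$ repetitions of the MAN delivery on the last two parts. This is a string of length
\[
\ell p\Big(y\,\frac{\kappa}{T+1}+(1-y)\frac{\kappa}{T}\Big)=Ap ,
\]
which all hot spots know. The MBS sends the XOR of these $j+1$ strings, so $R=Ap$.

It remains to identify $G$. Both $G$ and the right side of~\eqref{eq:two} are affine in $y$. At $y=1$ we have $\varepsilon=(b-1)/(T+1)$, and both equal $j+\kappa/b$. At $y=0$ we have $\varepsilon=b/T$, and both equal $j+\kappa/(b+1)$. This proves~\eqref{eq:two}.

As $\kappa\to\infty$ we have $b\to\infty$ and $T/b\to1/\varepsilon$. So~\eqref{eq:two} tends to $j+1+1/\varepsilon=g_\infty$. \hfill$\blacksquare$

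\section{Proof of Theorem~\ref{thm:agn}}

The index $k$ ranges over $[2:G+1]$. First take the topology with one user at each of these $G$ SBSs. Let $\Cc_k$ be a sweep of SBS $k$. Let $\Cc$ be the union of the $G$ sweeps, and let $\Cc_{-k}$ be the union without $\Cc_k$. The excess load is $p$, so~\eqref{eq:leak} and~\eqref{eq:sweep} give
\[
H(\Cc_k)\le np,\qquad H(\Cc_{-k}|Z_k)\le1,\qquad H(\Cc_k|\Cc_{-k})\ge np-1 .
\]
By the chain rule, $H(\Cc)\ge n-G$ and $H(\Cc_{-k})\ge(G-1)(np-1)$. Also $H(Z_k)\le\Ms=(G-1)np$. Hence
\[
H(F|\Cc)\le G,\qquad H(Z_k|\Cc_{-k})=H(Z_k)+H(\Cc_{-k}|Z_k)-H(\Cc_{-k})\le G .
\]

For any function $V$ of $F$, it follows that
\begin{align*}
H(V)&\le G+\sum_kI(V;\Cc_k|\Cc_{<k})\\
&\le G+\sum_k\big[H(\Cc_k)-H(\Cc_k|V,\Cc_{-k})\big]\\
&=G+\sum_k\big[H(\Cc_k)-H(\Cc_k|\Cc_{-k})+I(V;\Cc_k|\Cc_{-k})\big]\\
&\le2G+\sum_kH(V|\Cc_{-k})\ \le\ 2G+G^2+\sum_kH(V|Z_k).
\end{align*}
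The resulting inequality involves only the caches, which are the same for the topology $\Lv$.

Let $V$ be a sweep of SBS $1$ in the topology $\Lv$. Then $H(V)\ge np$ by~\eqref{eq:sweep}, and every SBS $k$ rests in $V$. By~\eqref{eq:leak},
\[
np\le\frac n{\Ls_1}\sum_{k=2}^{G+1}(R-\Ls_kp)+O(1).
\]
Letting $n\to\infty$ gives $GR\ge p\,\Ls_{[G+1]}$. For $R=\Ls_1p$ this reads $\Delta(G+1)\ge1$, that is, $g(\Lv)\le G+1$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{man} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' {\it IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.
\bibitem{jcm} M.~Ji, G.~Caire, and A.~F. Molisch, ``Fundamental limits of caching in wireless D2D networks,'' {\it IEEE Trans. Inf. Theory}, vol.~62, no.~2, 2016.
\bibitem{wtjc} K.~Wan, D.~Tuninetti, M.~Ji, and G.~Caire, ``On the fundamental limits of Fog-RAN cache-aided networks with downlink and sidelink communications,'' arXiv:1811.05498.
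\bibitem{pue} E.~Parrinello, A.~\"Unsal, and P.~Elia, ``Coded caching with shared caches: Fundamental limits with uncoded prefetching,'' arXiv:1809.09422.
\bibitem{izy} A.~M. Ibrahim, A.~A. Zewail, and A.~Yener, ``Coded placement for systems with shared caches,'' in {\it Proc. IEEE ICC}, 2019.
\bibitem{pbe} E.~Parrinello, A.~Bazco-Nogueras, and P.~Elia, ``Fundamental limits of topology-aware shared-cache networks,'' {\it IEEE Trans. Inf. Theory}, 2024.
\bibitem{mt} Y.~Ma and D.~Tuninetti, ``On coded caching systems with offline users, with and without demand privacy against colluding users,'' arXiv:2401.06894.
\bibitem{tun} D.~Tuninetti, ``Hotplug coded caching: Embedding the YMA and interference elimination schemes via Reed--Muller codes,'' arXiv:2611.05772.
\bibitem{yma} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' {\it IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019; arXiv:1702.04563.
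\bibitem{tyb} I.~Tamo, M.~Ye, and A.~Barg, ``The repair problem for Reed--Solomon codes: Optimal repair of single and multiple erasures with almost optimal node size,'' {\it IEEE Trans. Inf. Theory}, vol.~65, no.~5, 2019.
\bibitem{madow} W.~G. Madow, ``On the theory of systematic sampling, II,'' {\it Ann. Math. Statist.}, vol.~20, no.~3, 1949.
\bibitem{dlw} I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' {\it SIAM J. Appl. Algebra Geom.}, vol.~5, no.~3, 2021.
\bibitem{ct} T.~M. Cover and J.~A. Thomas, {\it Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}

\end{document}
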